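# Ensemble Kernel Regressors: What Can They Represent?

Claude

*Autonomous unpublished manuscript*

**SUMMARY** A family of kernels with convex weights defines two regressors. The multiple kernel regressor averages the kernels, and is again a kernel regressor. The ensemble kernel regressor averages the learning results. In this paper, we determine which regressors arise in the second way. A linear interpolating regressor is an ensemble of countably many continuous, strictly positive definite kernels, exactly and for all training sets at once, if and only if its coefficients are differences of semicontinuous functions. This covers the nearest neighbor rule, Lagrange interpolation and, off the training inputs, kernel ridge regression. Moreover, the weights can be prescribed, and the averaged kernel can be any universal kernel. We also prove that, on a domain of $m$ points, $(1+o(1))2^{m-1}$ kernels are necessary and sufficient to represent every linear interpolating regressor.

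**key words:** *ensemble kernel regressor, multiple kernel regressor, linear interpolation, representation theorem, secant variety*

## 1. Introduction

Given several kernels and convex weights, one can either train a single regressor with the averaged kernel or average the regressors trained with the individual kernels. Tanaka et al. [1], [2] compared these two schemes in the noise-free setting. They proposed an invariant metric condition on the unknown function as a criterion favoring the ensemble, and showed by example that either scheme can have the smaller error. One side of this comparison is well understood, since the multiple kernel regressor is an orthogonal projection in a reproducing kernel Hilbert space (RKHS). The 2-norm-based variant also reduces to a single kernel regressor [3]. The ensemble, in contrast, is an average of projections that are orthogonal in different metrics. It is linear in the training outputs and it interpolates them, but it is not clear what other structure survives the averaging.

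Earlier works give partial information. Cortes et al. [4] observed that the hypothesis set of ensembles can contain that of multiple kernel learning. This concerns sets of functions, with weights fitted to the data. Dern et al. [5] argued that, for overparameterized random features, the infinite ensemble coincides with the regressor of the averaged kernel. Ridge regularization has been imitated by averaging interpolants over random subsets of the data [6], and by interpolating with kernels that change with the sample size [7]. To our knowledge, the class of learning rules realized by *fixed* kernels and *fixed* weights has not been investigated.

In this paper, we show that no structure survives beyond linearity, interpolation and a weak form of continuity. This remains true when the weights and a universal averaged kernel are given in advance, and when all members must share one RKHS. Thus the multiple kernel regressor can be Gaussian kernel interpolation while the ensemble of the same family is the nearest neighbor rule. We then determine asymptotically, including the constant factor, how many kernels are needed on a finite domain.

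The first result is analogous to the Sonnenschein–Mantel–Debreu theorem in economics, by which a sum of optimizing consumers can behave almost arbitrarily [8]. The proof of the second adapts the stationarity argument of Ådlandsvik [9], Nenashev [10], and Taveira Blomenhofer and Casarotti [11]. That argument concerns generic points over the complex numbers, and the usual passage to all real points costs a factor of two [12]. We avoid this loss, while keeping the kernels positive definite and the weights fixed.

## 2. Mathematical Preliminaries for Kernels and Set Functions

Throughout, $\mathcal D$ is a closed, possibly finite, subset of $\mathbf R^d$. A kernel is a real symmetric non-negative definite function on $\mathcal D\times\mathcal D$, and $\mathcal H_K$ is the RKHS of $K$. We write $K\preceq\tilde K$ if $\tilde K-K$ is a kernel. For finite sets $S,T$, the matrix $(K(s,t))_{s\in S,t\in T}$ is written $K(S,T)$. A prime denotes transposition.

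**Definition 1:** A kernel is *regular* if it is continuous and all its Gram matrices on distinct points are nonsingular. Two regular kernels are *equivalent* if $\Gamma^{-1}K\preceq\tilde K\preceq\Gamma K$ for some $\Gamma>0$. A continuous kernel $K$ is *universal* [13] if, for every compact $Q\subset\mathcal D$, the restrictions of the functions in $\mathcal H_K$ are dense in $C(Q)$.

Taking $Q$ finite shows that universal kernels are regular. Gaussian and Matérn kernels are universal.

**Theorem 1:** [14] Equivalent kernels have the same RKHS as a set, with equivalent norms. For $g\in\mathcal H_K$, we have $g(u)g(v)\preceq\|g\|_{\mathcal H_K}^2K(u,v)$.

**Theorem 2:** [15] Let $P$ be a finite set and $2\le k\le|P|-2$. If numbers $E_{uv}$, indexed by the unordered pairs in $P$, satisfy $\sum_{\{u,v\}\subset T}E_{uv}=0$ for every $k$-element set $T\subset P$, then all of them vanish.

For a function $F$ of a finite set, the Möbius transform and its inverse are

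$$\Delta F(S)=\sum_{T\subset S}(-1)^{|S|-|T|}F(T),\qquad F(S)=\sum_{T\subset S}\Delta F(T).\tag{1}$$

## 3. Formulation of Representation Problems

A training data set consists of a finite nonempty set $X\subset\mathcal D$ and arbitrary real outputs $\boldsymbol y=(y_x)_{x\in X}$. The learning result of a regular kernel $K$ is

$$\hat f_K(z)=K(z,X)K(X,X)^{-1}\boldsymbol y.\tag{2}$$

If $y_x=f(x)$ with $f\in\mathcal H_K$, this is the orthogonal projection $P_{K,X}f$ studied in [1]. For finitely or countably many regular kernels $K_p$ and weights $\alpha_p>0$ with $\sum_p\alpha_p=1$, the multiple and the ensemble kernel regressors are

$$\hat f_m=\hat f_{K_u}\quad\Big(K_u=\sum_p\alpha_pK_p\Big),\qquad \hat f_e=\sum_p\alpha_p\hat f_{K_p}.\tag{3}$$

Whenever we use such a series, we require it to converge absolutely at every point.

**Definition 2:** A *configuration* of order $k$ is a triple $(z,x,S)$, where $z,x\in\mathcal D$ are distinct and $S$ is a $k$-element subset of $\mathcal D\setminus\{z,x\}$. A *rule* is a real function $w$ on the configurations of all orders. Its learning result equals $y_z$ at $z\in X$, and

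$$\sum_{x\in X}w(z,x,X\setminus\{x\})\,y_x\tag{4}$$

at $z\notin X$.

Rules correspond bijectively to regressors that interpolate the outputs and are linear in them. No relation between different training sets is assumed. By block inversion of $K(X,X)$, the rule of Eq. (2) is

$$w_K(z,x,S)=\frac{K(z,x)-K(z,S)K(S,S)^{-1}K(S,x)}{K(x,x)-K(x,S)K(S,S)^{-1}K(S,x)}.\tag{5}$$

Our problem is to decide which rules have the form $\sum_p\alpha_pw_{K_p}$. In its stronger form, $w$, $K_u$ and the weights are all given, and we seek regular kernels such that

$$\sum_p\alpha_pK_p=K_u,\qquad \sum_p\alpha_pw_{K_p}=w.\tag{6}$$

The same kernels must serve for every training set.

## 4. Basic Properties of Rules and Some Known Results

For a positive continuous function $g$, put $K^g(u,v)=g(u)g(v)K(u,v)$. Equation (5) gives

$$w_{K^g}(z,x,S)=\frac{g(z)}{g(x)}\,w_K(z,x,S).\tag{7}$$

In particular, multiplying a kernel by a positive constant does not change its rule.

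For each $k$, we regard a rule as a function of the tuple $(z,x,s_1,\dots,s_k)$ of distinct points. The rule is *continuous* if each of these functions is continuous. It is a *DSC rule* if each of them is a difference of two finite, non-negative, lower semicontinuous functions. Continuous rules are DSC rules, and $w_K$ is continuous for regular $K$.

**Lemma 1:** [16] A rule $w$ is a DSC rule if and only if $w=\sum_{j\ge1}w^{(j)}$, where the $w^{(j)}$ are continuous rules and the series converges absolutely at every configuration.

**Proof** Given the series, sum the positive and the negative parts separately. Both sums are finite and lower semicontinuous. Conversely, a finite non-negative lower semicontinuous function $F$ is the increasing limit of the continuous functions $\inf_{\tilde\omega}\{F(\tilde\omega)+j|\omega-\tilde\omega|\}$, and hence a sum of non-negative continuous functions. Apply this to both parts of $w$ in each order, and average over the orderings of $S$. □

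We also need the walk expansion of an inverse matrix, which is familiar from Gaussian graphical models [17]. Let $V$ be a finite set, and let $\xi=(c,a,b,A)$ with $c\in\mathbf R$, $a,b\in\mathbf R^V$ and a symmetric matrix $A$. For $S\subset V$ and small $t$, define

$$\begin{aligned}F_t(\xi)(S)&=c+t\,a_S'(I-tA_{SS})^{-1}b_S\\&=c+\sum_{k\ge1}t^k\sum_{s_1,\dots,s_k\in S}a_{s_1}A_{s_1s_2}\cdots A_{s_{k-1}s_k}b_{s_k}.\end{aligned}\tag{8}$$

Put $\Psi(\xi)(\emptyset)=c$ and, for $|S|=k\ge1$,

$$\Psi(\xi)(S)=\sum_{\text{orderings }(s_1,\dots,s_k)\text{ of }S}a_{s_1}A_{s_1s_2}\cdots A_{s_{k-1}s_k}b_{s_k}.\tag{9}$$

**Lemma 2:** The function $t^{-|S|}\Delta F_t(\xi)(S)$ extends analytically in $(t,\xi)$ to $t=0$, where it equals $\Psi(\xi)(S)$.

**Proof** The case $S=\emptyset$ is clear. Otherwise, by Eq. (1), the Möbius transform retains exactly the terms of Eq. (8) with $\{s_1,\dots,s_k\}=S$. These have $k\ge|S|$, and those with $k=|S|$ form Eq. (9). □

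## 5. Analyses on the Range of Ensemble Kernel Regressors

### 5.1 Countably Many Kernels on a General Domain

Let $Q_j=\{u\in\mathcal D:|u|\le j\}$. Let $\Omega_j$ be the set of configurations of order at most $j$ whose points lie in $Q_j$ and have mutual distances at least $1/j$. These sets are compact, they increase with $j$, and they exhaust all configurations. If $(z,x,S)\in\Omega_j$ and $T\subset S$, then $(z,x,T)\in\Omega_j$. We write $\|\cdot\|_j$ for the supremum norm on $\Omega_j$.

The kernel

$$N_j(u,v)=\prod_{i=1}^d\max\{0,\,1-j\sqrt d\,|u_i-v_i|\}$$

is regular, since its Fourier transform is positive almost everywhere. Its Gram matrix on any configuration in $\Omega_j$ is the identity. Hence $\|w_{N_j}\|_j=0$.

**Definition 3:** A *$j$-atom* is a rule

$$h(z,x,S)=c\,\phi_0(z)\,\phi_{k+1}(x)\prod_{i=1}^k\sum_{s\in S}\phi_i(s),\tag{10}$$

where $c\in\mathbf R$, $k\ge0$, and the $\phi_i$ are non-negative continuous functions whose supports $Z_0,\dots,Z_{k+1}$ are pairwise disjoint and have diameters less than $1/j$.

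An atom transmits an output from $Z_{k+1}$ to $Z_0$, but only when each of $Z_1,\dots,Z_k$ contains a training input. A single member of small weight can act as such a switch.

**Lemma 3:** Let $h$ be a $j$-atom and $\eta>0$. For every sufficiently small $\alpha>0$, there is a regular kernel $K$ with $\|\alpha w_K-h\|_j<\eta$.

**Proof** Put $\psi_0=-c\phi_0$, $\psi_{k+1}=\phi_{k+1}$, and $\psi_i=\sqrt{\phi_i}$ for $1\le i\le k$. For $t>0$, consider the regular kernel

$$C(u,v)=N_j(u,v)+t\sum_{i=0}^k(\psi_i(u)-\psi_{i+1}(u))(\psi_i(v)-\psi_{i+1}(v)).$$

Let $(z,x,S)\in\Omega_j$. Each $Z_i$ contains at most one of its points. Its Gram matrix is therefore $I-tA$, where $A$ is bounded uniformly on $\Omega_j$ and

$$A_{uv}=\sum_{i=0}^k\big(\psi_i(u)\psi_{i+1}(v)+\psi_{i+1}(u)\psi_i(v)\big)\qquad(u\ne v).$$

In particular, $w_C(z,x,S)=0$ unless both $z$ and $x$ lie in $\bigcup_iZ_i$.

Suppose that $z\in Z_0$ and $x\in Z_{k+1}$. The denominator of Eq. (5) is $1+O(t)$, and the numerator is

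$$-t\big(A_{zx}+tA_{zS}(I-tA_{SS})^{-1}A_{Sx}\big).$$

Expand it by Eq. (8). A step with nonzero weight either stays at a point or moves between consecutive sets $Z_i$. A walk from $z$ to $x$ thus needs at least $k$ intermediate points. If it has exactly $k$, the $i$-th one lies in $Z_i$, and the total weight of such walks is

$$\psi_0(z)\psi_{k+1}(x)\prod_{i=1}^k\sum_{s\in S}\psi_i(s)^2=-h(z,x,S).$$

Consequently $t^{-k-1}w_C=h+O(t)$, uniformly on these configurations. Fix $t$ so that this error is less than $\eta$.

Choose a continuous function $\gamma$ equal to $1$ on $Z_0$, to $-1$ on $Z_{k+1}$, and to $0$ on the other $Z_i$. Put $R=(\alpha t^{k+1})^{-1/2}$, $g=R^\gamma$ and $K=C^g$. By Eq. (7),

$$\alpha w_K(z,x,S)=R^{\gamma(z)-\gamma(x)-2}\,t^{-k-1}w_C(z,x,S).$$

If $z\in Z_0$ and $x\in Z_{k+1}$, the exponent of $R$ is zero. On the rest of $\Omega_j$ we have $h=0$, and either $w_C=0$ or the exponent is at most $-1$. Since $\|w_C\|_j$ is finite and $R\to\infty$ as $\alpha\to0$, the claim follows. □

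For a rule $r$, let $\Delta r$ be its Möbius transform in the third argument, and put

$$r^*(z,x,S)=\sum_{T\subset S}|\Delta r(z,x,T)|\le2^{|S|}\sum_{T\subset S}|r(z,x,T)|.\tag{11}$$

**Lemma 4:** For a continuous rule $r$ and $\eta>0$, there are finitely many $j$-atoms $h_i$ such that $|\sum_ih_i-r|\le\eta$ and $\sum_i|h_i|\le r^*+\eta$ on $\Omega_j$.

**Proof** By uniform continuity, choose $0<\delta<1/(2j)$ so that $\Delta r$ varies by at most $2^{-j}\eta$ between configurations in $\Omega_j$ of equal order whose corresponding points are within distance $\delta$. Take a finite continuous partition of unity $\{\chi_a\}$ on $Q_j$ whose supports have diameters at most $\delta$.

Call $(a,b,\{a_1,\dots,a_k\})$ a pattern if

$$\chi_a(z)\chi_b(x)\chi_{a_1}(s_1)\cdots\chi_{a_k}(s_k)>0\tag{12}$$

for some configuration in $\Omega_j$. The $k+2$ supports involved are pairwise disjoint, because $2\delta<1/j$. For each pattern, form the atom with $\phi_0=\chi_a$, $\phi_{k+1}=\chi_b$ and $\phi_i=\chi_{a_i}$. Its coefficient $c$ is the value of $\Delta r$ at one configuration satisfying Eq. (12).

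Evaluate the sum of these atoms at $(z,x,S)\in\Omega_j$. Expand the products in Eq. (10), and group the terms by the set $T\subset S$ of points that they use. For fixed $T$, the products in Eq. (12) sum to one over all choices of indices. Hence the contribution of $T$ is a convex combination of coefficients, each within $2^{-j}\eta$ of $\Delta r(z,x,T)$. There are at most $2^j$ sets $T$, so Eq. (1) gives the first inequality. Replacing each $c$ by $|c|$ gives the second. □

**Lemma 5:** Let $K_u$ be universal, $K$ regular and $\eta>0$. There is a kernel $\tilde K$ equivalent to $K_u$ with $\|w_{\tilde K}-w_K\|_j<\eta$.

**Proof** For a fine partition of unity on $Q_j$ and points $u_a\in Q_j$ in its supports, the kernel $\sum_{a,b}K(u_a,u_b)\chi_a(u)\chi_b(v)$ is uniformly close to $K$ on $Q_j\times Q_j$. Replace each $\chi_a$ by a uniform approximation from $\mathcal H_{K_u}$, and add $\epsilon K_u$ with small $\epsilon>0$. The result is equivalent to $K_u$ by Theorem 1. The Gram matrices of $K$ on $\Omega_j$ form a compact set of positive definite matrices. Therefore uniform approximation of $K$ gives uniform approximation of Eq. (5). □

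**Lemma 6:** Let $K_u$ be universal, let $(\alpha_p)_{p\ge1}$ be positive and summable, and let $r$ be a continuous rule. For any $j\ge1$ and $n\ge0$, there are $\bar n>n$ and kernels $K_{n+1},\dots,K_{\bar n}$ equivalent to $K_u$ such that, with sums over $n<p\le\bar n$,

$$\sum_p\alpha_pK_p=2^{-j}K_u,\tag{13}$$

$$\Big|\sum_p\alpha_pw_{K_p}-r\Big|\le2^{-j},\qquad\sum_p\alpha_p|w_{K_p}|\le r^*+2^{-j}\quad\text{on }\Omega_j.\tag{14}$$

**Proof** Put $\eta=2^{-j}/4$ and take the atoms of Lemma 4. Since $\alpha_p\to0$, Lemma 3 lets us assign distinct indices $p>n$ to the atoms and approximate each atom by $\alpha_pw_{K_p}$, with errors summing to at most $\eta$.

Choose $\bar n>n$ beyond these indices with $\alpha_{\bar n}(\|w_{K_u}\|_j+1)\le\eta$. Put $K_p=N_j$ for the unused indices with $n<p<\bar n$. By Lemma 5, replace all kernels chosen so far by kernels equivalent to $K_u$, with further errors summing to at most $\eta$.

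Multiply these kernels by a common $\lambda>0$, which leaves their rules unchanged, and define $K_{\bar n}$ by Eq. (13). For small $\lambda$, the kernel $K_{\bar n}$ is equivalent to $K_u$, and $\|w_{K_{\bar n}}\|_j\le\|w_{K_u}\|_j+1$. Its contribution is then at most $\eta$. Adding the four errors gives Eq. (14). □

We can now state the first of our two main results.

**Theorem 3:** For a rule $w$, the following statements are equivalent.

1) $w=\sum_p\alpha_pw_{K_p}$ for some finite or countable family of regular kernels and some convex weights.
2) $w$ is a DSC rule.
3) For every universal kernel $K_u$ and every infinite sequence of positive weights with sum one, there are kernels $K_p$, all equivalent to $K_u$, that satisfy Eq. (6).

If $w$ is continuous, the series of rules in 3) can be made to converge uniformly on every $\Omega_i$.

**Proof** Statement 3) implies 1), and 1) implies 2) by Lemma 1. Assume 2), and write $w=\sum_jw^{(j)}$ as in Lemma 1. Put $n_0=0$. Having chosen $K_p$ for $p\le n_{j-1}$, apply Lemma 6 with $n=n_{j-1}$ to the continuous rule

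$$r_j=w^{(1)}+\dots+w^{(j)}-\sum_{p\le n_{j-1}}\alpha_pw_{K_p},$$

and put $n_j=\bar n$.

Equation (13) gives $\sum_p\alpha_pK_p=K_u$. This series converges absolutely, because $2|K_p(u,v)|\le K_p(u,u)+K_p(v,v)$.

The first inequality in Eq. (14) says that

$$\|r_{j+1}-w^{(j+1)}\|_j=\Big\|w^{(1)}+\dots+w^{(j)}-\sum_{p\le n_j}\alpha_pw_{K_p}\Big\|_j\le2^{-j}.\tag{15}$$

Let $(z,x,S)\in\Omega_i$ and $j>i$. Equations (11), (14) and (15) yield

$$\sum_{n_{j-1}<p\le n_j}\alpha_p|w_{K_p}(z,x,S)|\le2^{-j}+2^i\sum_{T\subset S}\big(|w^{(j)}(z,x,T)|+2^{1-j}\big).\tag{16}$$

The right-hand side is summable in $j$. Thus $\sum_p\alpha_pw_{K_p}$ converges absolutely, and Eq. (15) identifies its sum as $w$.

For continuous $w$, take $w^{(1)}=w$ and $w^{(j)}=0$ for $j\ge2$. The bound in Eq. (16) is then uniform on $\Omega_i$. □

The theorem bears directly on the comparison in [1], which uses the errors $E_m=\|f-\hat f_m\|^2_{\mathcal H_{K_u}}$ and $E_e=\|f-\hat f_e\|^2_{\mathcal H_{K_u}}$ for the outputs $y_x=f(x)$.

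**Corollary 1:** Fix a universal kernel $K_u$ and an infinite sequence of positive weights with sum one. Each of the following is achieved by a family of kernels equivalent to $K_u$ whose average is $K_u$.

1) Given any regular kernel $K$, we have $\hat f_e=\hat f_K$ for all training data.
2) Given $f\in\mathcal H_{K_u}$ without zeros and any numbers $\tau_1,\tau_2,\ldots\ge0$, we have $E_e=\tau_{|X|}E_m$ for all $X$.

**Proof** For 1), apply Theorem 3 to $w_K$. For 2), apply it to the regressor

$$\hat f_{K_u}+\big(1-\sqrt{\tau_{|X|}}\big)\frac{\sum_{x\in X}f(x)y_x}{\sum_{x\in X}f(x)^2}\,(f-P_{K_u,X}f),$$

which is linear and interpolating and has a continuous rule. For $y_x=f(x)$, its residual is $\sqrt{\tau_{|X|}}\,(f-\hat f_m)$. □

### 5.2 The Number of Kernels on a Finite Domain

Let $|\mathcal D|=m\ge2$, so that regular kernels are positive definite $m\times m$ matrices. We consider training sets of size at most $\ell$, where $1\le\ell\le m-1$, and hence only configurations of order less than $\ell$. Put

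$$M=m-2,\qquad B=\sum_{k=0}^{\ell-1}\binom Mk.$$

The rules form a vector space of dimension $m(m-1)B$.

We call $n$ *sufficient* if Eq. (6) has a solution for every rule $w$, every regular $K_u$, and all positive weights $\alpha_1,\dots,\alpha_n$ with sum one.

Let $V$ be a set of $M$ points, and let $\mathcal L$ be the $B$-dimensional space of functions on $\{S\subset V:|S|<\ell\}$. We regard $\Psi$ and $F_t$ as maps into $\mathcal L$. A *nondegenerate zero of length $\nu$* for $\Psi$ is a tuple $(\xi_1,\dots,\xi_\nu)$ at which the map $\sum_i\Psi(\xi_i)$ vanishes and has surjective derivative. We use the same term for $F_t$.

**Lemma 7:** If $\Psi$ has a nondegenerate zero of length $\nu$, then every $n>m(m-1)\nu$ is sufficient.

**Proof** For $t\ne0$, the map $F\mapsto(t^{-|S|}\Delta F(S))_S$ is a linear automorphism of $\mathcal L$. By Lemma 2 and the implicit function theorem, for small $t>0$ the map $F_t$ has a nondegenerate zero of length $\nu$ at which all the matrices $I-tA$ are positive definite. Fix such a $t$.

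Assign $\nu$ of the indices $p$ to each ordered pair $(z,x)$ of distinct points. Their parameters $\xi_p$ will vary near the components of this zero, with $V$ identified with $\mathcal D\setminus\{z,x\}$. For $\xi_p=(c,a,b,A)$, order the points as $z,V,x$ and put

$$C_p=\begin{bmatrix}1&-\epsilon t\,a'/\alpha_p&\epsilon^2c/\alpha_p\\-\epsilon t\,a/\alpha_p&I-tA&\epsilon b\\\epsilon^2c/\alpha_p&\epsilon b'&1\end{bmatrix}.$$

Let $K_p=C_p^g$, where $g(z)=\epsilon$, $g=\epsilon^3$ on $V$, and $g(x)=\epsilon^5$. This kernel is regular for small $\epsilon>0$. By Eqs. (5) and (7),

$$\epsilon^2\alpha_pw_{K_p}(z,x,S)=\frac{F_t(\xi_p)(S)}{1-\epsilon^2b_S'(I-tA_{SS})^{-1}b_S}.\tag{17}$$

For $(u,v)\ne(z,x)$, we have $\epsilon^2w_{K_p}(u,v,S)=\epsilon^kw_{C_p}(u,v,S)$ with $k\in\{0,2,4,6\}$. The case $k=0$ occurs only if $u=z$ or $v=x$. In that case $w_{C_p}(u,v,S)$ vanishes at $\epsilon=0$, where $C_p$ is block diagonal. All these coordinates therefore extend smoothly to $\epsilon=0$ with value zero.

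The remaining indices have total weight $\beta>0$. Give each of them the kernel

$$K_0=\beta^{-1}\Big(K_u-\sum_{p\text{ assigned}}\alpha_pK_p\Big).$$

It is smooth in $(\epsilon,\xi)$ and equals $K_u/\beta$ at $\epsilon=0$, so it is regular for small $\epsilon$. The first equality in Eq. (6) now holds identically.

The second equality is equivalent, for $\epsilon>0$, to

$$\epsilon^2\Big(\sum_{p\text{ assigned}}\alpha_pw_{K_p}+\beta w_{K_0}-w\Big)=0.\tag{18}$$

The left-hand side extends smoothly to $\epsilon=0$. There, by Eq. (17), its component for the pair $(z,x)$ is the sum of $F_t(\xi_p)$ over the indices assigned to that pair. At the chosen parameters it vanishes and has surjective derivative in $\xi$. The implicit function theorem solves Eq. (18) for small $\epsilon>0$. □

It remains to find a short nondegenerate zero. We use groups of $q+1$ parameters whose values under $\Psi$ cancel, so that only one parameter per group is spent on cancellation.

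**Lemma 8:** The map $\Psi$ has a nondegenerate zero of length $2B$. Moreover, let $q\ge1$ be an integer with $M_1=M-q-1\ge4$, and put $\rho=q\binom{M_1}2$. Let $B_0$ count the sets $S\subset V$ with $|S|<\ell$ and $|S|\notin[4,M_1]$. Then $\Psi$ has a nondegenerate zero of length at most

$$(q+1)(B/\rho+\rho)+2B_0.\tag{19}$$

**Proof** *Single coordinates.* Every coordinate vector of $\mathcal L$ is a value of $\Psi$. For $S=\emptyset$, take $c=1$ and $a=0$. For $S=\{s_1,\dots,s_k\}$, take $c=0$, let $a$ and $b$ be the unit vectors at $s_1$ and $s_k$, and let $A$ be the adjacency matrix of the path $s_1,\dots,s_k$.

Since $\Psi$ is linear in $(c,a)$, the two parameters $(c,a,b,A)$ and $(-c,-a,b,A)$ have opposite values, and the range of the derivative at either contains that coordinate vector. Using such a pair for every $S$ proves the first assertion.

*Groups.* For $\theta=(a_1,\dots,a_q,b,A)$, put $a_0=-\sum_{i=1}^qa_i$. The values of $\Psi$ at the $q+1$ parameters $(0,a_i,b,A)$ sum to zero. The range of the derivative of this sum contains

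$$W(\theta)=\Big\{\sum_{i=1}^q\partial_A\Psi(0,a_i,b,A)[E_i]:E_1,\dots,E_q\text{ symmetric}\Big\}.\tag{20}$$

For $\Theta=(\theta_1,\dots,\theta_j)$, write $W(\Theta)=\sum_iW(\theta_i)$. Let $\mathcal L_k\subset\mathcal L$ be the span of the coordinates with $|S|=k$, and call $k<\ell$ *good* if $4\le k\le M_1$. It suffices to find $\Theta$ with $j\le B/\rho+\rho$ such that $W(\Theta)$ contains $\mathcal L_k$ for every good $k$. The other $B_0$ coordinates are then supplied by pairs.

Call a tuple *generic* if its free real coordinates are algebraically independent over $\mathbf Q$. A matrix of polynomials over $\mathbf Q$ attains its maximal rank at every generic tuple. Call a new tuple *fresh* if its coordinates are algebraically independent over the field generated by the finitely many tuples already chosen. Fresh tuples always exist.

*A rank bound.* We claim that, for generic $\theta$ and good $k$, the coordinate projection of $W(\theta)$ to $\mathcal L_k$ has dimension at least $\rho$. It is enough to check this at one $\theta$.

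Split $V$ into points $v_0,\dots,v_q$ and a set $P$ of size $M_1$. Let $a_i$ be the unit vector at $v_i$ for $1\le i\le q$, let $b$ be the unit vector at $v_0$, and let all entries of $A$ be one. Restrict each $E_i$ to matrices supported on $P\times P$ with zero diagonal. This leaves $\rho$ free entries.

For $T\subset P$ with $|T|=k-2$, the coordinate $S=\{v_i,v_0\}\cup T$ of the vector in Eq. (20) equals

$$2(k-3)!\sum_{\{u,v\}\subset T}(E_i)_{uv}.$$

Indeed, only the $i$-th summand contributes, and two given points are adjacent in $2(k-3)!$ orderings of $T$. By Theorem 2, these coordinates determine all the $E_i$. This proves the claim.

*Stationarity.* Here we follow the idea of [9]–[11]. For generic $(\theta,\Theta)$ with $\Theta$ of length $j\ge0$, put

$$\delta_j=\dim W(\theta)-\dim\big(W(\theta)\cap W(\Theta)\big).$$

This is the dimension gained by adding a $(j+1)$-th group. The $\delta_j$ are non-increasing non-negative integers with sum at most $B$. At most $B/\rho$ of them are at least $\rho$, and the others take at most $\rho$ distinct values. Hence there is $j\le B/\rho+\rho$ with

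$$\delta_j=\delta_{j+1}<\rho.\tag{21}$$

Fix this $j$. By Eq. (21), appending a fresh member to $\Theta$ does not change $W(\theta)\cap W(\Theta)$, and neither does then deleting an old member. Any two choices of $\Theta$ can be transformed in this way into one common fresh tuple. Thus

$$Y(\theta)=W(\theta)\cap W(\Theta)$$

depends only on $\theta$, as long as $(\theta,\Theta)$ is generic.

Let $U$ be the sum of $Y(\theta)$ over all generic $\theta$. Finitely many of these spaces already span $U$. Fix a generic $\theta$, and choose $\Theta$ fresh with respect to it and to those finitely many parameters. Then $U\subset W(\Theta)$, and so $W(\theta)\cap U=Y(\theta)$. Consequently,

$$\dim\big((W(\theta)+U)/U\big)=\delta_j<\rho.\tag{22}$$

*Symmetry.* Fix $v\in V$. Double the $v$-th entries of all $a_i$ and of $b$, and double the $v$-th row and column of $A$. By Eq. (9), this acts on $\mathcal L$ by the operator $\sigma_v$ that multiplies the coordinates with $v\in S$ by four and fixes the others. The change of parameters is linear and invertible over $\mathbf Q$, so it preserves genericity. It transforms $W(\theta)$ and $Y(\theta)$ by $\sigma_v$. Therefore $U$ is invariant under $\sigma_v$. For the same reason, $U$ is invariant under permutations of $V$.

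Products of the projections $(\sigma_v-I)/3$ and their complements give the projection onto each single coordinate. Hence $U$ is spanned by coordinate vectors, and by permutation invariance it is a sum of spaces $\mathcal L_k$.

If a good $k$ were missing from this sum, the projection to $\mathcal L_k$ would annihilate $U$, and the rank bound would contradict Eq. (22). Thus $\mathcal L_k\subset U\subset W(\Theta)$ for every good $k$. □

Our second main result follows.

**Theorem 4:** Let $|\mathcal D|=m\ge2$ and $1\le\ell\le m-1$.

1) If $n\le2\frac{m-1}{m+1}B$, the rules of all ensembles of $n$ regular kernels, with arbitrary weights, lie in one algebraic hypersurface. In particular, almost every rule cannot even be approximated by them.
2) Every $n>2m(m-1)B$ is sufficient.
3) There is an absolute constant $c_0$ such that, if $\ell\ge7$, every $n\ge2(1+c_0m^{-1/2})B$ is sufficient.

In particular, the least number of kernels that represents every rule on all training sets is $(1+O(m^{-1/2}))\,2^{m-1}$, whether the weights and $K_u$ are free or prescribed.

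**Proof** 1) By Eq. (7), one diagonal entry of each kernel may be normalized to one. The $m(m-1)B$ coordinates of the ensemble rule are then rational functions of

$$n\Big(\frac{m(m+1)}2-1\Big)+(n-1)<m(m-1)B$$

variables. They are therefore algebraically dependent.

2) Combine Lemma 7 with the first assertion of Lemma 8.

3) By 2), we may assume that $m$ is large. Take $q=\lfloor\sqrt m\rfloor$ and multiply Eq. (19) by $m(m-1)$. The main term is

$$2B\cdot\frac{q+1}q\cdot\frac{m(m-1)}{M_1(M_1-1)}=2B\big(1+O(m^{-1/2})\big).$$

The term $m(m-1)(q+1)\rho$ and the contribution of the sets with $|S|\le3$ are both $O(m^5)$. This is $O(B/m)$, because $B\ge\binom M6$.

There are at most $(M+1)^q$ sets with $|S|>M_1$. They occur only if $\ell-1\ge M-q$, in which case $B\ge2^{M-1}$. Their contribution is thus also $O(B/m)$. Lemma 7 now gives 3).

For the last assertion, take $\ell=m-1$, so that $B=2^{m-2}$. □

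## 6. Examples

### 6.1 Example on Two Points

Let $\mathcal D=\{1,2\}$, $\alpha_1=\alpha_2=1/2$, and

$$K_1=\begin{bmatrix}4&9\\9&36\end{bmatrix},\qquad K_2=\begin{bmatrix}36&-9\\-9&4\end{bmatrix}.$$

A rule is a pair $(w(2,1,\emptyset),w(1,2,\emptyset))$. The two members have the rules $(9/4,1/4)$ and $(-1/4,-9/4)$, so the ensemble has the rule $(1,-1)$. No single regular kernel has this rule, since the product of its two coefficients lies in $[0,1)$. Meanwhile $K_u=20I$, and the multiple kernel regressor predicts zero at the unobserved point.

### 6.2 Examples of Representable Regressors

Lagrange interpolation on $\mathbf R$ has the continuous rule $w(z,x,S)=\prod_{s\in S}(z-s)/(x-s)$. Shepard's inverse distance weighting [18] also has a continuous rule.

The nearest neighbor rule, with ties averaged, is not continuous. In each order, however, it is constant on each of the finitely many sets defined by the signs of $|z-s_i|-|z-x|$. Each such set is the intersection of an open set $O$ and a closed set $G$, and its indicator is $1_O-1_{O\setminus G}$. Hence it is a DSC rule.

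By Theorem 3, each of these three regressors is exactly the ensemble of a family whose averaged kernel is Gaussian.

Kernel ridge regression, $K_u(z,X)(K_u(X,X)+\lambda_{|X|}I)^{-1}\boldsymbol y$, defines a continuous rule for any sequence of positive parameters $\lambda_1,\lambda_2,\dots$. One fixed ensemble of unregularized regressors, all with the RKHS of a universal $K_u$, therefore agrees with it at every $z\notin X$ and for every sample size.

### 6.3 Examples Showing the Limits of Theorem 3

First, the members cannot be required to be translation invariant. Suppose that $K$ is translation invariant and that the reflection $u\mapsto z+x-u$ preserves $S$. The Schur complement of $K(S,S)$ on $\{z,x\}$ is then a positive definite $2\times2$ matrix with equal diagonal entries. Equation (5) gives $|w_K(z,x,S)|<1$, and every ensemble of such kernels inherits this bound.

Second, the convergence cannot be strengthened to convergence in $\mathcal H_{K_u}$, locally uniformly in $X$. Let $\mathcal D=\mathbf R^2$ and $K_u(z,x)=e^{-|z-x|^2}$, and consider a rule with

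$$w(z,x,\emptyset)=(1+x_1z_2-x_2z_1)K_u(z,x).$$

As a function of $z$, this is a linear combination of $K_u(\cdot,x)$ and its derivatives in $x$, so it lies in $\mathcal H_{K_u}$. Its gradient at $z=x$ is $(-x_2,x_1)$, whose line integral around the unit circle is $2\pi$.

Any member satisfies $\alpha_pK_p\preceq K_u$. It is therefore a bounded bilinear form in the smooth feature map of $K_u$, and hence smooth. By symmetry of $K_p$,

$$\nabla_z\frac{K_p(z,x)}{K_p(x,x)}\bigg|_{z=x}=\frac12\nabla_x\big[\log K_p(x,x)\big],$$

whose line integral around the circle is zero. Convergence in $\mathcal H_{K_u}$ implies uniform convergence of gradients. Thus the ensemble cannot converge to this rule in that norm uniformly for $|x|=1$.

## 7. Conclusion

In this paper, we determined the range of the ensemble kernel regressor. Countable ensembles of regular kernels represent exactly the DSC rules, whatever positive weights and universal averaged kernel are prescribed. On $m$ points, representing every rule takes asymptotically $2^{m-1}$ kernels. A comparison of the ensemble and the multiple kernel regressors must therefore use quantitative information on the members, since a common RKHS and a known average impose no restriction.

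Our constructions prove existence only, and their members can be very ill-conditioned. We have not determined the sharp number of kernels for $\ell\le6$, the range of ensembles of translation invariant kernels, or the range under convergence in the RKHS norm.
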